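# A QUADRATICALLY CONVERGENT AUGMENTED LAGRANGIAN METHOD FOR NON-DEGENERATE SPARSE SOURCE IDENTIFICATION, UNIFORMLY FOR SMALL $L^2$ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yan, Wu and Bai identify sparse initial sources of a diffusion-advection equation by an inexact augmented Lagrangian method for an $L^1$-$L^2$ regularized problem. Their convergence rate counts outer iterations only, and their estimates deteriorate as the $L^2$ weight $\tau$ tends to zero. We keep their Newton system, choose its active sets so that the mass of each source is preserved, and add a continuation in $\tau$ and a safeguard. The resulting method converges for every observation and every $\tau\ge0$, where $\tau=0$ is the problem over measures. For non-degenerate observations, which are open and dense among those with a non-zero solution, it eventually solves one linear system per iteration. With suitably growing penalties it then converges R-quadratically, with constants independent of all sufficiently small $\tau\ge 0$. The recovered locations and intensities converge at the same rate. Accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon)+\log\varepsilon/\log\tau)$ PDE solves, the second term being absent for $\tau=0$. For a single non-degenerate source, the same iteration with the usual active sets approaches the measure solution at best linearly. The results concern the undiscretized equation with constant coefficients.

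**Key words:** *sparse source identification, diffusion-advection equation, augmented Lagrangian, semi-smooth Newton method, quadratic convergence*

**Mathematics Subject Classification:** *49M15, 49M29, 65K10, 35R30*

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $d>0$, $T>0$ and $v\in\mathbb R^n$ be constants. We study the equation

$$\begin{cases}\partial_tu-d\Delta u+v\cdot\nabla u=0,&\text{in }\Omega\times(0,T),\\ u=0,&\text{on }\partial\Omega\times(0,T),\\ u(\cdot,0)=u_0,&\text{in }\Omega,\end{cases}\tag{1.1}$$

and write $\mathcal Lu_0:=u(\cdot,T)$. Given an observation $u_T\in L^2(\Omega)$, one looks for a source $u_0=\sum_i\alpha_i\delta_{x_i}$ with $\mathcal Lu_0$ close to $u_T$. With a weight $\beta>0$, the standard convex model [3,4,14] is

$$\min_{\mu\in\mathcal M(\Omega)}\ \tfrac12\|\mathcal L\mu-u_T\|_{L^2}^2+\beta\|\mu\|_{\mathcal M}.\tag{$P_0$}$$

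To avoid computing with measures, Biccari, Song, Yuan and Zuazua [2] solve instead

$$\min_{u\in L^2(\Omega)}\ \tfrac12\|\mathcal Lu-u_T\|_{L^2}^2+\tfrac\tau2\|u\|_{L^2}^2+\beta\|u\|_{L^1},\qquad\tau>0.\tag{$P_\tau$}$$

In a second stage, following [15], they place Dirac measures at the peaks of the solution and fit the intensities. The solution is concentrated only when $\tau$ is small, so the behavior of an algorithm as $\tau\to0$ matters.

Wang, Yan, Wu and Bai [20] solve $(P_\tau)$ by an inexact augmented Lagrangian method (ALM), with semi-smooth Newton (SSN) and preconditioned conjugate gradient (CG) inner iterations. Their main results, Theorems 5.3 and 5.4, give strong convergence for fixed $\tau>0$ and a rate for a squared optimality residual $G_k$. If the penalties $\sigma_k$ tend to infinity, $G_{k+1}$ is at most the squared inner tolerance plus $o(1/\sigma_k)$. If they stay bounded, $\min_{i\le k}G_i=o(1/k)$. The underlying estimates contain the factor $1/\tau$, and the work inside an iteration is not bounded.

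Sharper results are known in three directions.

* Rockafellar's theory [17] gives the multipliers a contraction factor $O(1/\sigma_k)$ when the sub-problems are solved accurately enough. This also counts outer iterations only.
* For fixed $\tau>0$, SSN methods converge superlinearly [10,18], and Wachsmuth [19] gives a globalized inexact version. In practice the region of fast convergence shrinks with the regularization parameter [5], and path-following is used [11]. The length of such paths is estimated in [12] for state constraints.
* For $(P_0)$, methods that manipulate Dirac sums converge linearly [16] under a non-degeneracy condition. Hnatiuk and Walter [13] obtain quadratic convergence under such a condition, by Newton steps on positions and weights. These methods do not address $(P_\tau)$.

We know of no earlier superlinear rate, counted in linear systems, that is uniform as $\tau\to0$. We prove one under the non-degeneracy condition of [13,16]. Our implementation of the ALM computes a residual $r_k$ which, once small, bounds the errors of both stages. Theorem 5.6 shows that, as soon as $r_k$ is small and $\sigma_k$ is large, **one** Newton system gives

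$$r_{k+1}+G_{k+1}^{1/2}\le C\Big(r_k+\frac1{\sigma_k}\Big)r_k\qquad\text{for all }\tau\in[0,\tau_*].\tag{1.2}$$

Here $\tau_*>0$, the constant $C$ and both thresholds depend on the data but not on $\tau$. For $\sigma_k=r_k^{-2}$ the convergence is quadratic, and we also bound the number of CG steps and PDE solves. For example, with $m$ sources and $\tau=0$, each late iteration takes at most $m(n+1)+3$ CG steps, without a preconditioner.

The improvement comes from a new choice of active sets, which makes the Newton system the linearization of an equation that is $C^2$ in $\tau^{2/(n+2)}$ down to $\tau=0$. Theorem 5.9 shows that the uniform rate is lost with the usual choice. Unlike the theorem of [20], the estimate (1.2) concerns one implementation and needs non-degeneracy. At the endpoint $\tau=0$ its order equals that of [13]. What is new is the uniformity in $\tau$, and that it is attained with the linear systems of the ALM.

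Section 2 collects the facts we need about $\mathcal L$ and the two problems. Sections 3 and 4 describe the two stages. Section 5 contains the convergence analysis, and Section 6 concludes.

## 2 Preliminaries

Let $H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\mathcal M(\Omega)=C_0(\Omega)^*$. The energy estimate for (1.1) gives $\|\mathcal L\|\le1$. For $q\in H$ we always write $p=\mathcal L^*q$, with matching sub- and superscripts. We also put

$$\nu:=\tfrac{n+2}2,\qquad S(t):=\operatorname{sign}(t)(|t|-\beta)_+,\qquad\Pi(t):=t-S(t).$$

**Lemma 2.1.** *There is $\kappa\in C_0(\Omega;H)\cap C^\infty(\Omega;H)$ such that $\mathcal L\mu=\int\kappa\,d\mu$ and $\mathcal L^*q(x)=\langle q,\kappa(x)\rangle$. Moreover:*

*(a) Every $\psi\in C_c^\infty(\Omega)$ is a limit of functions in the range of $\mathcal L^*$, uniformly on $\Omega$ and in $C^2$ on compact subsets.*

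*(b) $\mathcal L$ is injective on $\mathcal M(\Omega)$ and maps weak-star convergent sequences to convergent sequences.*

*(c) For finitely many distinct $x_i\in\Omega$, the vectors $\kappa(x_i)$ and $\partial_j\kappa(x_i)$, $1\le j\le n$, are linearly independent.*

*Proof.* Let $(\Lambda_j,\phi_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$. We use the following standard facts [6,8]: $\Lambda_j\ge cj^{2/n}$; $\phi_j\in C_0(\Omega)\cap C^\infty(\Omega)$; and the maximum norm of $\phi_j$ and its $C^l$ norms on compact subsets grow at most polynomially in $\Lambda_j$.

Put $\gamma(x)=e^{v\cdot x/(2d)}$ and $\ell_j=d\Lambda_j+|v|^2/(4d)$. The substitution $u=\gamma\tilde u$ removes the advection term and gives

$$\kappa(x)=\sum_je^{-T\ell_j}\frac{\phi_j(x)}{\gamma(x)}\,\gamma\phi_j .$$

The series converges uniformly on $\Omega$, and with all derivatives on compact subsets. This proves the regularity of $\kappa$ and the continuity statement in (b).

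We have $\mathcal L^*(\phi_j/\gamma)=e^{-T\ell_j}\phi_j/\gamma$, and the coefficients $\langle\gamma\psi,\phi_j\rangle$ decay faster than any power of $\Lambda_j$. Truncating the expansion of $\gamma\psi$ proves (a). By (a), a measure or a first-order distribution with finite support that annihilates the range of $\mathcal L^*$ is zero. This proves injectivity and (c). □

The following optimality conditions are standard, see [2,3,4].

**Theorem 2.2.** *For each $\tau\ge0$, Problem $(P_\tau)$ has a unique solution $\mu_\tau$. For $\tau>0$, a function $\mu$ is the solution if and only if $q=u_T-\mathcal L\mu$ satisfies $\tau\mu=S(p)$. For $\tau=0$, a measure $\mu$ is the solution if and only if $q=u_T-\mathcal L\mu$ satisfies*

$$\|p\|_\infty\le\beta,\qquad\int p\,d\mu=\beta\|\mu\|_{\mathcal M}.\tag{2.1}$$

We write $q_\tau=u_T-\mathcal L\mu_\tau$ and $\lambda_\tau=\Pi(p_\tau)$, and use $\bar\mu,\bar q,\bar p$ for the case $\tau=0$. For $\tau>0$, $q_\tau$ is the zero of

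$$F_\tau(q):=q+\tau^{-1}\mathcal LS(p)-u_T .$$

This map is the gradient of a $1$-strongly convex functional and has Lipschitz constant at most $1+1/\tau$. If $\|\mathcal L^*u_T\|_\infty\le\beta$, then all $\mu_\tau$ vanish.

**Definition 2.3.** The observation $u_T$ is *non-degenerate* if

* $\bar\mu=\sum_{i=1}^m\varsigma_i\bar a_i\delta_{\bar x_i}$, with $m\ge1$ distinct points, signs $\varsigma_i=\pm1$ and $\bar a_i>0$;
* $|\bar p|<\beta$ away from the points $\bar x_i$;
* each Hessian $\nabla^2\bar p(\bar x_i)$ is non-singular.

This is the usual condition in sparse recovery over measures, compare [7,13,14,16]. Remark 5.10 shows that it holds on an open dense subset of $\{u_T:\|\mathcal L^*u_T\|_\infty>\beta\}$.

## 3 Numerical solution procedure of first stage

### 3.1 Inexact augmented Lagrangian method

Fix $\tau\ge0$, and let $f(u)=\frac12\|\mathcal Lu-u_T\|^2+\frac\tau2\|u\|^2$ and $g(z)=\beta\|z\|_1$. The method of [20] for minimizing $f(u)+g(z)$ subject to $u=z$ produces iterates with

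$$\lambda^{k+1}=\lambda^k+\sigma_k(u^{k+1}-z^{k+1}),\quad e_u^{k+1}=Df(u^{k+1})+\lambda^{k+1},\quad e_z^{k+1}\in\partial g(z^{k+1})-\lambda^{k+1},\tag{3.1}$$

where the errors have summable norms. Progress is measured there by

$$G_k:=\|e_u^k\|^2+\|e_z^k\|^2+\|u^k-z^k\|^2 .$$

We take $e_z^k$ of least norm. Our iterates will have the following form.

**Definition 3.1.** Let $\rho>0$ and $0<r\le\min\{1,\beta\}/2$. A pair $(q,z)\in H\times H$ is an *$r$-solution of $(P_\rho)$* if

$$\|q+\mathcal Lz-u_T\|\le r,\qquad z=\rho^{-1}\operatorname{sign}(p)(|p|-\theta)_+,$$

where $\theta:\Omega\to[\beta-r,\beta+r]$ is constant on each connected component of $\{|p|>\beta-r\}$.

An $r$-solution can always be computed. The gradient iteration $q\leftarrow q-F_\rho(q)/(1+1/\rho)$ contracts with factor $1/(1+\rho)$. We stop it when $\|F_\rho(q)\|\le r$ and set $z=S(p)/\rho$. We call this the *safeguard*.

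**Algorithm 1** Inexact ALM for $(P_\tau)$, $\tau\ge0$

**Step 1:** Put $r_0=\min\{1/2,\beta^2/4\}$ and $\tau_{-1}=\max\{\tau,r_0^{n+2}\}$. Compute an $r_0$-solution $(q^0,z^0)$ of $(P_{\tau_{-1}})$ by the safeguard, started at $0$. Set $\lambda^0=\Pi(p^0)$ and $k=0$.

**Step 2:** Choose $\sigma_k\ge1$, put $\tau_k=\max\{\tau,r_k^{n+2}\}$, and run Algorithm 2. If it succeeds, set $(q^{k+1},z^{k+1},r_{k+1})=(q^+,z^+,r^+)$. Otherwise set $r_{k+1}=r_k/2$ and compute an $r_{k+1}$-solution $(q^{k+1},z^{k+1})$ of $(P_{\tau_k})$ by the safeguard, started at $q^k$.

**Step 3:** Set $\lambda^{k+1}=\Pi(p^{k+1})$ and $u^{k+1}=z^{k+1}+(\lambda^{k+1}-\lambda^k)/\sigma_k$. Increase $k$ and go to Step 2.

### 3.2 Semi-smooth Newton step with mass-preserving active sets

After elimination of $z$, the ALM sub-problem with weight $\tau_k$ reads

$$\tau_ku+\Pi(\lambda^k+\sigma_ku)=\mathcal L^*(u_T-\mathcal Lu).$$

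A Newton step selects disjoint active sets $A_i$ with signs $\varsigma_i$. It replaces $\Pi(\lambda^k+\sigma_ku)$ by $\varsigma_i\beta$ on $A_i$, and by $\lambda^k+\sigma_ku$ off $A:=\bigcup_iA_i$. This is the undiscretized form of [20, (3.23)]. In the variable $q=u_T-\mathcal Lu$ it becomes

$$q+\mathcal LU(p)-u_T=0,\qquad U(p):=\begin{cases}(p-\varsigma_i\beta)/\tau_k&\text{on }A_i,\\ (p-\lambda^k)/(\sigma_k+\tau_k)&\text{off }A.\end{cases}\tag{3.2}$$

The operator of this linear system is $J=I+\mathcal LD\mathcal L^*$, where $D=1/\tau_k$ on $A$ and $D=1/(\sigma_k+\tau_k)$ elsewhere. It is self-adjoint, and $I\preceq J\preceq(1+1/\tau_k)I$.

The usual active set is $\{|\lambda^k+\sigma_ku|>\beta\}$. At the control $u=S(p^k)/\tau_k$ associated with $q^k$, it equals $\{|p^k|>\beta\}$. We use a separate level for each source instead.

**Algorithm 2** One Newton step

**Step 1:** Let $W_i$ be the connected components of $\{|p^k|>\beta-\sqrt{r_k}\}$, let $\varsigma_i$ be the sign of $p^k$ on $W_i$, and put $a_i=\varsigma_i\int_{W_i}z^k$. Define $\theta_i$ and $A_i$ by

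$$\int_{W_i}(\varsigma_ip^k-\theta_i)_+\,dx=\tau_ka_i,\qquad A_i=\{x\in W_i:\varsigma_ip^k>\theta_i\}.$$

**Step 2:** Apply CG to (3.2), starting at $q^k$, until the residual has norm at most $r_k^2$. Call the result $q^+$.

**Step 3:** Put $a_i^+=\varsigma_i\int_{A_i}U(p^+)$, and define $\theta_i^+$ by $\int_{W_i}(\varsigma_ip^+-\theta_i^+)_+\,dx=\tau_ka_i^+$. Set

$$z^+=\tau_k^{-1}\sum_i\varsigma_i\mathbf 1_{W_i}(\varsigma_ip^+-\theta_i^+)_+,\qquad r^+=\max\Big\{r_k^2,\ \|q^++\mathcal Lz^+-u_T\|,\ \max_i|\theta_i^+-\beta|\Big\}.$$

The algorithm stops with failure if there are infinitely many $W_i$, or if some $a_i$ or $a_i^+$ is not positive. Otherwise it *succeeds* exactly when $r^+\le r_k/2$ and $\|p^+-p^k\|_\infty\le\sqrt{r_k}/2$.

For a positive mass, each level is the unique root of a monotone scalar equation. Neither algorithm needs the number of sources or any constant from Definition 2.3.

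After a success, $\varsigma_ip^+>0$ on $W_i$, and the set $\{|p^+|>\beta-r^+\}$ lies in the union of the disjoint open sets $W_i$. So $(q^+,z^+)$ is an $r^+$-solution of $(P_{\tau_k})$. Hence Algorithm 1 is well defined, and for all $k$,

$$(q^k,z^k)\text{ is an }r_k\text{-solution of }(P_{\tau_{k-1}}),\qquad r_k^2\le r_{k+1}\le r_k/2.\tag{3.3}$$

A *PDE solve* means one application of $\mathcal L$ or $\mathcal L^*$. Algorithm 2 needs two per CG step and at most three more. Integrals, components and roots of scalar equations are taken to be exact. They need no PDE solve and are not counted.

## 4 Numerical solution procedure of second stage

The second stage is that of [2,15,20], applied to $z^k$.

**Algorithm 3** Locations and intensities

**Step 1:** Let $x_i^k$ be the points where $|z^k|$ has a positive local maximum.

**Step 2:** If there are finitely many, let $\alpha^k$ minimize $\|\sum_i\alpha_i\kappa(x_i^k)-u_T\|$ and return $\sum_i\alpha_i^k\delta_{x_i^k}$.

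For $\tau>0$, we denote by $(x^\tau,\alpha^\tau)$ the output obtained from the exact solution $\mu_\tau$. For $\tau=0$ and non-degenerate $u_T$, we let $x^\tau=\bar x$ and define $\alpha^\tau$ by Step 2.

## 5 Convergence Analysis

### 5.1 Global Convergence

Every $r$-solution of $(P_\rho)$ satisfies

$$\|\rho z-S(p)\|_\infty\le r.\tag{5.1}$$

Where $z^{k+1}\ne0$ we have $|\lambda^{k+1}-\beta\operatorname{sign}z^{k+1}|\le r_{k+1}$, and $|\lambda^{k+1}|\le\beta$ everywhere. Hence $\|e_z^{k+1}\|_\infty\le r_{k+1}$. Direct substitution gives

$$\begin{aligned}e_u^{k+1}={}&\mathcal L^*(q^{k+1}+\mathcal Lz^{k+1}-u_T)+\big(\tau_kz^{k+1}-S(p^{k+1})\big)\\&+(\tau-\tau_k)z^{k+1}+\sigma_k^{-1}(\mathcal L^*\mathcal L+\tau)(\lambda^{k+1}-\lambda^k).\end{aligned}\tag{5.2}$$

**Lemma 5.1.** *Let $(q,z)$ be an $r$-solution of $(P_\rho)$.*

*(a) $\|q\|$ and $\|z\|_1$ are bounded in terms of $\beta$ and $\|u_T\|$.*

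*(b) $\|q-q_\rho\|+\|z-\mu_\rho\|_\infty\le C_\rho r$, with $C_\rho$ independent of $r$, $q$ and $z$.*

*(c) Along any sequence of such pairs with $r\to0$ and $\rho\to0$, we have $q\to\bar q$, and $z\to\bar\mu$ weak-star.*

*Proof.* (a) Where $z\neq0$, the functions $z$ and $p$ have the same sign and $|p|>\beta-r$. Therefore

$$(\beta-r)\|z\|_1\le\langle p,z\rangle=\langle q,\mathcal Lz\rangle\le\|q\|(\|u_T\|+r)-\|q\|^2,\tag{5.3}$$

which gives both bounds.

(b) Strong monotonicity and (5.1) give $\|q-q_\rho\|\le\|F_\rho(q)\|\le r(1+|\Omega|^{1/2}/\rho)$. Also $\rho\|z-\mu_\rho\|_\infty\le r+\|p-p_\rho\|_\infty$.

(c) By (a), every subsequence has a further subsequence along which $z$ has a weak-star limit $\mu$. By Lemma 2.1, $q\to\hat q:=u_T-\mathcal L\mu$, and $p\to\hat p$ uniformly. Since $\|(|p|-\beta-r)_+\|_1\le\rho\|z\|_1\to0$, we have $|\hat p|\le\beta$. The first inequality of (5.3) gives $\int\hat p\,d\mu\ge\beta\|\mu\|_{\mathcal M}$. Thus (2.1) holds and $\mu=\bar\mu$. □

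**Theorem 5.2.** *For every $u_T\in H$, $\tau\ge0$ and $\sigma_k\ge1$, we have $q^k\to q_\tau$ in $H$ and $\lambda^k\to\lambda_\tau$ uniformly. If $\tau=0$, then $u^k$ and $z^k$ converge weak-star to $\bar\mu$. If $\tau>0$, they converge uniformly to $\mu_\tau$, and the errors in (3.1) are summable.*

*Proof.* By (3.3), $r_k\le2^{-k}r_0$. If $\tau=0$, then $\tau_k\to0$ and Lemma 5.1(c) applies. If $\tau>0$, then $\tau_k=\tau$ for large $k$ and Lemma 5.1(b) applies. In both cases $\lambda^k$ converges uniformly, so $u^k-z^k\to0$ uniformly. For $\tau>0$, Lemma 5.1(b) and (5.2) show that the errors are $O(2^{-k})$. □

So for $\tau>0$ and non-decreasing penalties, Algorithm 1 is a particular run of the inexact ALM of [20]. Theorem 5.2 relies on the safeguard, which is expensive for small $\tau_k$. We now show that the safeguard is eventually not used.

### 5.2 Convergence Rate

From now on $u_T$ is non-degenerate. Positive constants $c,C$ depend only on $\Omega,d,v,T,\beta,u_T$ and may change from line to line.

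The operator $\mathcal L^*$ is bounded from $H$ into $C_0(\Omega)$ and into $C^2$ of each compact subset. Hence there are disjoint closed balls $B_i\subset\Omega$ centered at $\bar x_i$, and $\delta>0$, such that for all $q$ near $\bar q$,

$$\begin{gathered}\varsigma_ip\ge\beta/2\quad\text{and}\quad cI\preceq-\varsigma_i\nabla^2p\preceq CI\quad\text{on }B_i,\\ |p|<\beta-\delta\quad\text{outside the interiors of the }B_i.\end{gathered}\tag{5.4}$$

Let $h_i(q)=\max_{B_i}\varsigma_ip$. The maximum is attained at a unique point $x_i(q)$, which is smooth in $q$ near $\bar q$ by the implicit function theorem. So $h_i$ is smooth, with $\nabla h_i(q)=\varsigma_i\kappa(x_i(q))$. It is convex, being a maximum of linear functions.

For $\omega=(q,a)\in H\times\mathbb R^m$ near $\bar\omega=(\bar q,\bar a)$, and for $s>0$, define $\Theta_i(\omega,s)\in\mathbb R$ and $Z_i(\omega,s)\in H$ by

$$\int_{B_i}(\varsigma_ip-\Theta_i)_+\,dx=s^\nu a_i,\qquad \int_{B_i}(\varsigma_ip-\Theta_i)_+\,\kappa\,dx=s^\nu Z_i.\tag{5.5}$$

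Here $s^\nu$ plays the role of the $L^2$ weight. The next lemma shows that in these variables there is no singularity at $s=0$.

**Lemma 5.3.** *The maps $\Theta_i$ and $Z_i$ extend to $C^2$ maps on a neighborhood of $(\bar\omega,0)$, with*

$$\Theta_i(\omega,0)=h_i(q),\qquad Z_i(\omega,0)=a_i\kappa(x_i(q)).$$

*For $s>0$ in this neighborhood, $0<h_i(q)-\Theta_i(\omega,s)\le Cs$.*

*Proof.* We use Morse coordinates with $q$ as a parameter. By Taylor's formula,

$$\varsigma_ip(x_i(q)+y)=h_i(q)-y^\top\Sigma(q,y)y,\qquad\Sigma(q,y)=-\int_0^1(1-t)\,\varsigma_i\nabla^2p(x_i(q)+ty)\,dt .$$

The matrix $\Sigma$ is smooth and positive definite. By the inverse function theorem, the relation $\xi=\Sigma(q,y)^{1/2}y$ can be solved near $(\bar q,0)$ in the form $x_i(q)+y=\Phi(q,\xi)$, with $\Phi$ smooth. Then $\varsigma_ip(\Phi(q,\xi))=h_i(q)-|\xi|^2$.

By (5.4), the set $\{x\in B_i:\varsigma_ip>h_i(q)-\eta\}$ lies within distance $C\sqrt\eta$ of $x_i(q)$. For small $\eta>0$ it is therefore covered by this chart. With $b=(1,\kappa\circ\Phi)\,|\det\partial_\xi\Phi|$, a change of variables gives

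$$\int_{B_i}(\varsigma_ip-h_i(q)+\eta)_+\,(1,\kappa)\,dx=\eta^\nu\,Y(q,\sqrt\eta),\qquad Y(q,t):=\int_{|\xi|<1}(1-|\xi|^2)\,b(q,t\xi)\,d\xi .$$

The map $Y$ is smooth and even in $t$, so it is a smooth function of $t^2$, as in Whitney's lemma [21]. Indeed,

$$\frac1{2t}\partial_tY(q,t)=\frac12\int_0^1(\partial_t^2Y)(q,t't)\,dt'$$

is again smooth and even. By induction, all derivatives of $(q,\eta)\mapsto Y(q,\sqrt\eta)$ extend continuously to $\eta=0$. We continue this map to $\eta<0$ by its second-order Taylor polynomial in $\eta$. The result is a $C^2$ map $(N,M)(q,\eta)\in\mathbb R\times H$, with $N(q,0)>0$ and $M(q,0)=N(q,0)\kappa(x_i(q))$.

With $\eta=h_i(q)-\Theta_i$, the first equation of (5.5) becomes

$$\eta\,N(q,\eta)^{1/\nu}=s\,a_i^{1/\nu}.$$

The implicit function theorem gives a $C^2$ solution $\eta(\omega,s)$ near $(\bar\omega,0)$. It satisfies $\eta(\omega,0)=0$, and $0<\eta\le Cs$ for $s>0$. Since the level in (5.5) is unique, $\Theta_i=h_i-\eta$ and $Z_i=a_iM(q,\eta)/N(q,\eta)$ for $s>0$. These formulas give the extension. □

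Define

$$\mathcal E(\omega,s):=\Big(q+\sum_i\varsigma_iZ_i(\omega,s)-u_T,\ \big(\Theta_i(\omega,s)-\beta\big)_{i=1}^m\Big).$$

For $s=0$, the equation $\mathcal E=0$ is the classical local reduction [9] of the semi-infinite program dual to $(P_0)$.

**Lemma 5.4.** *There are a ball $\mathcal U$ centered at $\bar\omega$ and $\hat s>0$ with the following properties. On $\mathcal U\times[0,\hat s]$, the first two derivatives of $\mathcal E$ and the inverse of $D_\omega\mathcal E$ are bounded. There is a Lipschitz curve $\omega(s)\in\mathcal U$ with $\omega(0)=\bar\omega$ and $\mathcal E(\omega(s),s)=0$, whose first component is $q_{s^\nu}$. Finally,*

$$\|\omega-\omega(s)\|\le C\|\mathcal E(\omega,s)\|\qquad\text{on }\mathcal U\times[0,\hat s].\tag{5.6}$$

*Proof.* By Lemma 5.3, $\mathcal E(\omega,0)=\big(q+\sum_ia_i\nabla h_i(q)-u_T,\ (h_i(q)-\beta)_i\big)$. This vanishes at $\bar\omega$, and its derivative there is

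$$E_0=\begin{pmatrix}Q&V\\V^*&0\end{pmatrix},\qquad Q=I+\sum_i\bar a_i\nabla^2h_i(\bar q),\qquad Va=\sum_i\varsigma_ia_i\kappa(\bar x_i).$$

Convexity of $h_i$ gives $Q\succeq I$, and $V$ is injective by Lemma 2.1(c). So the matrix $V^*Q^{-1}V$ is positive definite, and $E_0$ is invertible.

Choose $\mathcal U$ and $\hat s$ so small that (5.4) and Lemma 5.3 apply, all $a_i$ are positive, the derivatives are bounded, and $\|D_\omega\mathcal E-E_0\|\le1/(2\|E_0^{-1}\|)$. Then the inverse is bounded. After a further reduction of $\hat s$, the implicit function theorem gives the curve, and the mean value inequality gives (5.6). For $s>0$, the equation $\mathcal E(\omega,s)=0$ together with (5.4) and (5.5) gives $F_{s^\nu}(q)=0$. Hence $q=q_{s^\nu}$. □

**Lemma 5.5.** *Let $r,s>0$ be sufficiently small, and let $(q,z)$ be an $r$-solution of $(P_{s^\nu})$. Put $a_i=\varsigma_i\int_{B_i}z$ and $\omega=(q,a)$. Then $\omega\in\mathcal U$,*

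$$z=s^{-\nu}\sum_i\varsigma_i\mathbf 1_{B_i}\big(\varsigma_ip-\Theta_i(\omega,s)\big)_+,\qquad\text{and}\qquad\|\omega-\omega(s)\|\le Cr.\tag{5.7}$$

*Proof.* Consider any sequence of such pairs with $r,s\to0$. By Lemma 5.1(c), $q\to\bar q$. So eventually (5.4) holds and $z$ vanishes outside the balls. Testing the weak-star convergence of $z$ with cut-off functions gives $a\to\bar a$. Hence $\omega\in\mathcal U$ whenever $r$ and $s$ are small enough.

The set $\{x\in B_i:|p|>\beta-r\}$ is convex by (5.4), and it is non-empty because $a_i>0$. The function $\theta$ of Definition 3.1 is therefore constant on it, and by (5.5) this constant is $\Theta_i(\omega,s)$. This proves the formula for $z$. It follows that $\mathcal Lz=\sum_i\varsigma_iZ_i$ and $|\Theta_i-\beta|\le r$. Thus $\|\mathcal E(\omega,s)\|\le Cr$, and (5.6) applies. □

We can now prove the main result.

**Theorem 5.6.** *Let $u_T$ be non-degenerate, with $m$ sources. There are $\tau_*\in(0,1)$ and $r_*,\sigma_*,C>0$, depending only on $\Omega,d,v,T,\beta,u_T$, such that the following holds for every $\tau\in[0,\tau_*]$ and every $k$ with $r_k\le r_*$. In particular, it holds for all $k\ge\log_2(r_0/r_*)$.*

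*(a) Algorithm 3 finds exactly $m$ points. After ordering them,*

$$\|q^k-q_\tau\|+\|\lambda^k-\lambda_\tau\|_\infty+|x^k-x^\tau|+|\alpha^k-\alpha^\tau|\le Cr_k,\qquad|x^\tau-\bar x|\le C\tau^{2/(n+2)}.$$

*If $\tau>0$, then also $\tau\|z^k-\mu_\tau\|_\infty\le Cr_k$.*

*(b) If $\sigma_k\ge\sigma_*$, then Algorithm 2 succeeds, and*

$$r_{k+1}+G_{k+1}^{1/2}\le C\big(r_k+\sigma_k^{-1}\big)r_k .$$

*(c) If $\sigma_k\ge r_k^{-2}$, then the number of CG steps in iteration $k$ is at most*

$$m(n+1)+3+(n+2)\frac{\log r_k}{\log\tau},$$

*where the last term is read as $0$ for $\tau=0$.*

*Proof.* We reduce $\tau_*$ and $r_*$, and enlarge $\sigma_*$, finitely many times. Write

$$r=r_k,\qquad s_\tau=\tau^{1/\nu},\qquad s'=\tau_{k-1}^{1/\nu},\qquad s=\tau_k^{1/\nu}=\max\{s_\tau,r^2\}.$$

By (3.3), both $s$ and $s'$ lie in $[s_\tau,s_\tau+r]$. Let $\omega^k=(q^k,a^k)$ be the point that Lemma 5.5 associates with $(q^k,z^k)$ and $s'$. Since the curve $\omega(\cdot)$ is Lipschitz,

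$$\|\omega^k-\omega(s_\tau)\|+\|\omega^k-\omega(s)\|+\|\mathcal E(\omega^k,s)\|\le Cr.\tag{5.8}$$

(a) The bounds for $q^k$ and $\lambda^k$ follow from (5.8). By (5.7) and strict concavity, the positive local maxima of $|z^k|$ are exactly the points $x_i(q^k)$. In the same way $x_i^\tau=x_i(q_\tau)$. The maps $x_i(\cdot)$ are smooth. The least-squares intensities are smooth functions of the points, because the Gram matrix is invertible by Lemma 2.1(c). Together with $\|q_\tau-\bar q\|\le Cs_\tau$, this gives the bounds for the second stage.

By (5.7) and Lemma 5.3, $\tau_{k-1}\|z^k\|_\infty\le Cs'$. Also $1-\tau/\tau_{k-1}\le\nu(s'-s_\tau)/s'$. Hence

$$(\tau_{k-1}-\tau)\|z^k\|_\infty\le Cr_k.\tag{5.9}$$

For $\tau>0$, combining (5.9) with (5.1) and $\tau\mu_\tau=S(p_\tau)$ gives the last claim.

(b) We first identify the sets in Algorithm 2. By (5.8) and Lemma 5.3,

$$|\Theta_i(\omega^k,s)-\beta|\le Cr<\sqrt r<\delta,\qquad h_i(q^k)>\Theta_i(\omega^k,s).$$

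So the components in Step 1 are the $m$ non-empty convex sets $W_i=\{x\in B_i:\varsigma_ip^k>\beta-\sqrt r\}$. Moreover, $a_i=a_i^k>0$ and $\theta_i=\Theta_i(\omega^k,s)$.

Let $\omega^+=(q^+,a^+)$. The central point is the identity

$$\mathcal E(\omega^k,s)+D_\omega\mathcal E(\omega^k,s)(\omega^+-\omega^k)=\Big(q^++\mathcal L\big(\mathbf 1_AU(p^+)\big)-u_T,\ 0\Big).\tag{5.10}$$

To prove it, let $\hat\Theta_i$ and $\hat Z_i$ be the values at $\omega^+$ of the affine approximations of $\Theta_i(\cdot,s)$ and $Z_i(\cdot,s)$ at $\omega^k$. The level set $\{x\in B_i:\varsigma_ip^k=\theta_i\}$ has measure zero by strict concavity. We may therefore differentiate (5.5) under the integral sign in the direction $\omega^+-\omega^k$. Adding the result to (5.5) gives

$$\int_{A_i}(\varsigma_ip^+-\hat\Theta_i)\,dx=\tau_ka_i^+,\qquad\int_{A_i}(\varsigma_ip^+-\hat\Theta_i)\,\kappa\,dx=\tau_k\hat Z_i .$$

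By definition, $\tau_ka_i^+=\int_{A_i}(\varsigma_ip^+-\beta)\,dx$. Since $|A_i|>0$, the first equation forces $\hat\Theta_i=\beta$. The second then reads $\varsigma_i\hat Z_i=\mathcal L(\mathbf 1_{A_i}U(p^+))$. This proves (5.10).

Put $X=\|\omega^+-\omega(s)\|$. Off $A$ we have $|p^k|\le\beta+Cr$, so $|p^k-\lambda^k|\le Cr$ there. Also $\|p^+-p^k\|_\infty\le C(X+r)$. By (3.2) and the CG stopping rule, the right side of (5.10) has norm at most $r^2+C(X+r)/\sigma_k$. On the other hand, Taylor's formula and (5.8) give

$$\|\mathcal E(\omega^k,s)+D_\omega\mathcal E(\omega^k,s)(\omega(s)-\omega^k)\|\le Cr^2 .$$

Subtracting and using the bounded inverse, we obtain $X\le Cr^2+C(X+r)/\sigma_k$. For large $\sigma_*$ this yields

$$X\le C(r+\sigma_k^{-1})r.\tag{5.11}$$

In particular $\omega^+\in\mathcal U$, all $a_i^+$ are positive, and $\|p^+-p^k\|_\infty\le Cr\le\sqrt r/2$. Furthermore $\|\mathcal E(\omega^+,s)\|\le CX\le Cr$. On the set $\{x\in B_i:\varsigma_ip^+>\Theta_i(\omega^+,s)\}$ we therefore have $\varsigma_ip^k>\beta-Cr$, so this set lies in $W_i$. Hence $\theta_i^+=\Theta_i(\omega^+,s)$ and $\mathcal Lz^+=\sum_i\varsigma_iZ_i(\omega^+,s)$. By (5.11),

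$$r^+\le r^2+\|\mathcal E(\omega^+,s)\|\le C(r+\sigma_k^{-1})r\le r/2 .$$

So the step succeeds and $r_{k+1}=r^+$.

Finally, $\|\lambda^{k+1}-\lambda^k\|\le Cr$, so $\|u^{k+1}-z^{k+1}\|\le Cr/\sigma_k$. Using (5.1), (5.2), and (5.9) with $k+1$ in place of $k$, we get $G_{k+1}^{1/2}\le C(r_{k+1}+r/\sigma_k)$. This proves (b).

(c) We may assume $r_*^{-2}\ge\sigma_*$. By Lemma 5.3 and (5.4), $A_i$ lies within distance $C\sqrt s$ of $x_i(q^k)$. Hence $|A|/\tau_k\le Cs^{n/2-\nu}=C/s$, and so $\|J\|\le C/s$. The initial CG residual $R_0$ is the first component of $\mathcal E(\omega^k,s)$ plus

$$\tau_k^{-1}\sum_i\varsigma_i(\theta_i-\beta)\mathcal L\mathbf 1_{A_i}+(\sigma_k+\tau_k)^{-1}\mathcal L\big(\mathbf 1_{\Omega\setminus A}(p^k-\lambda^k)\big).$$

Since $\|\mathcal L\mathbf 1_{A_i}\|\le C|A_i|$, we get $\|R_0\|\le Cr/s$.

Consider the subspace of those $w\in H$ for which $\mathcal L^*w$ and its gradient vanish at all $x_i(q^k)$. Its codimension is at most $m(n+1)$. For such $w$ we have $|\mathcal L^*w|\le Cs\|w\|$ on $A$. As $1/\sigma_k\le r^2\le s$,

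$$0\le\langle(J-I)w,w\rangle\le\big(Cs^2|A|/\tau_k+1/\sigma_k\big)\|w\|^2\le C_1s\|w\|^2 .$$

The operator $J-I$ is compact. By the min-max principle, at most $m(n+1)$ eigenvalues $\zeta_i$ of $J$ exceed $1+C_1s$.

We treat these outliers in the classical way [1]. The polynomial $P(t)=(1-t)^j\prod_i(1-t/\zeta_i)$ satisfies $P(0)=1$, and $|P|\le(C_1s)^j$ on the spectrum of $J$. CG minimizes $\|J^{-1/2}R\|$ over the residuals $R$ of its Krylov space. So after $m(n+1)+j$ steps,

$$\|R\|\le\|J\|^{1/2}(C_1s)^j\|R_0\|\le C_2\,r\,s^{-3/2}(C_1s)^j .$$

Take $j=2+\lceil2\log r/\log s\rceil$, so that $s^{j-2}\le r^2$. For small $\tau_*$ and $r_*$ we have $C_1\sqrt s\le1$ and $C_2C_1^2\sqrt s\le1$. Then $\|R\|\le r\,s^{(j-2)/2}\le r^2$, and CG has stopped. If $s=r^2$, then $j=3$. Otherwise $s=\tau^{2/(n+2)}$ and $j\le3+(n+2)\log r/\log\tau$. □

**Corollary 5.7.** *Let $u_T$ be non-degenerate and $\sigma_k=r_k^{-2}$. For all $\tau\in[0,\tau_*]$ and $\varepsilon\in(0,1/4)$, Algorithm 1 reaches $r_k\le\varepsilon$ within $\log_2\log_2(1/\varepsilon)+C$ iterations. Counted from the start and including the safeguard, it uses at most*

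$$C\Big(1+\log\log\frac1\varepsilon+\frac{\log\varepsilon}{\log\tau}\Big)$$

*PDE solves. The last term is absent for $\tau=0$, and $C$ is independent of $\tau$ and $\varepsilon$.*

*Proof.* By Theorem 5.6(b), there is $C_3\ge1$ such that $r_{k+1}\le C_3r_k^2$ whenever $r_k\le r_*$. Reduce $r_*$ so that $C_3\sqrt{r_*}\le1$ and $r_*\le1/4$.

By (3.3), boundedly many iterations have $r_k>r_*$. In these, $\tau_k\ge r_*^{n+2}$, the tolerances are at least $r_*^2$, and the starting points are bounded by Lemma 5.1(a). So CG and the safeguard take a number of steps that is bounded independently of $\tau$. The same holds for the initialization.

Afterwards the safeguard is not used, $C_3r_k\le1/2$, and $C_3r_{k+1}\le(C_3r_k)^2$. This gives the iteration count. Since also $r_{k+1}\le r_k^{3/2}$, the sum of $\log(1/r_k)$ over the iterations with $\varepsilon<r_k\le r_*$ is at most $3\log(1/\varepsilon)$. Summing the bound of Theorem 5.6(c) finishes the proof. □

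**Remark 5.8.** For non-degenerate $u_T$ and $\tau\le\tau_*$, Theorem 5.6(b) can be compared with both cases of [20, Theorem 5.4]. A sufficiently large constant penalty gives a linear rate with factor $O(1/\sigma)$, in place of $o(1/k)$. If $\sigma_k\to\infty$, then $r_k$ converges Q-superlinearly. For the schedule $\sigma_k=\vartheta^k$, $\vartheta>1$, proposed in [20], we thus have $r_k\le\vartheta^{-k}$ for large $k$, and then $r_{k+1}\le2C\vartheta^{-k}r_k$. This gives $G_k\le\vartheta^{-k^2+O(k)}$, in place of $o(\vartheta^{-k})$. In each case one linear system per iteration eventually suffices, and the constants are independent of $\tau$.

The next result shows that Corollary 5.7 depends on the new active sets.

**Theorem 5.9.** *Let $u_T$ be non-degenerate with $m=1$. There is $c\in(0,1)$ with the following property. Let $q^0,\dots,q^K$, $K\ge1$, lie within distance $c$ of $\bar q$. Suppose that each $q^{k+1}$ solves (3.2) with residual norm at most $c$, where $A=\{|p^k|>\beta\}$ carries the sign of $p^k$, $\lambda^k=\Pi(p^k)$, and $\tau_k>0$ and $\sigma_k\ge1$ are arbitrary. Then $\Delta_k:=\|p^k\|_\infty-\beta$ satisfies $\Delta_0>0$ and $\Delta_K\ge c^K\Delta_0$.*

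*Proof.* We may assume $\varsigma_1=1$. Test (3.2) with $\bar q$. We have $\langle\bar q,u_T-\bar q\rangle=\beta\bar a_1$, and $|U(p^{k+1})|\le|p^{k+1}-p^k|$ off $A$. Hence, for small $c$,

$$\tau_k^{-1}\int_A\bar p\,(p^{k+1}-\beta)\,dx\ge\beta\bar a_1-4c\|\bar q\|>0.\tag{5.12}$$

In particular $A\neq\emptyset$, so $\Delta_k>0$. By (5.4), $A\subset B_1$, and $A$ contains a ball of radius $c_1\sqrt{\Delta_k}$. On $B_1$ we also have

$$\beta/2\le\bar p\le\beta,\qquad p^{k+1}-\beta\le\Delta_{k+1}-c_2|x-x_1(q^{k+1})|^2 .$$

Insert these bounds in (5.12). Among sets of given volume, a ball centered at a point has the least second moment about that point. Therefore

$$\Delta_{k+1}\ge\frac{c_2}{2|A|}\int_A|x-x_1(q^{k+1})|^2\,dx\ge c_3|A|^{2/n}\ge c_4\Delta_k .$$

The constants $c_1,\dots,c_4$ do not depend on $c$, so we may take $c\le c_4$. □

For $\tau\le\tau_*$ we have $\Delta_K\le C(\|q^K-q_\tau\|+\tau^{2/(n+2)})$. So such a run cannot converge superlinearly to $\bar q$, whatever its parameters. From a fixed start, it needs at least a constant times $\log(1/\tau)$ steps, as $\tau\to0$, to come within $\tau^{2/(n+2)}$ of $q_\tau$. By Corollary 5.7, Algorithm 1 needs $O(\log\log(1/\tau))$.

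**Remark 5.10.** The non-degenerate observations form an open dense subset of $\{u_T:\|\mathcal L^*u_T\|_\infty>\beta\}$.

For openness, perturb a non-degenerate $u_T$ slightly. Since $E_0$ is invertible, $\mathcal E(\cdot,0)$ still has a zero $(q,a)$ near $\bar\omega$. By (2.1) and (5.4), the measure $\sum_i\varsigma_ia_i\delta_{x_i(q)}$ solves the perturbed problem and satisfies Definition 2.3.

For density, take any $u_T$ with $\bar\mu\ne0$. By (2.1), $\bar\mu$ is a weak-star limit of finite sums $\mu'=\sum_i\varsigma_ia_i\delta_{x_i}$ with $a_i>0$ and $\bar p(x_i)=\varsigma_i\beta$. Choose $\psi\in C_c^\infty(\Omega)$ with $\psi(x_i)=\varsigma_i\beta$, definite Hessians at the $x_i$, and $|\psi|<\beta$ elsewhere. Approximate $\psi$ by Lemma 2.1(a), and restore its values and gradients at the $x_i$ by a small correction, using Lemma 2.1(c). This gives $q'$ such that $p'$ has the same three properties. So does $(1-t)\bar p+tp'$ for $0<t\le1$. By (2.1), the observation $\mathcal L\mu'+(1-t)\bar q+tq'$ is non-degenerate. It is arbitrarily close to $u_T$ for suitable $\mu'$ and small $t$.

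## 6 Conclusion

With mass-preserving active sets, the Newton system of the augmented Lagrangian method becomes a perturbed Newton step for an equation that stays regular as the $L^2$ weight vanishes. For non-degenerate observations, small $\tau\ge0$ and suitably growing penalties, this gives R-quadratic convergence of both stages, eventually with one linear system per iteration. It also gives a bound on the total number of PDE solves that does not deteriorate as $\tau\to0$.

For degenerate observations, and for $\tau>\tau_*$, we have proved only the global convergence of Theorem 5.2. The constants are not explicit, and discretization and rounding errors are not treated.

## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986) 499–523.

[2] U. Biccari, Y. Song, X. Yuan and E. Zuazua, A two-stage numerical approach for the sparse initial source identification of a diffusion-advection equation, *Inverse Probl.* 39 (2023): 095003.

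[3] K. Bredies and H. Pikkarainen, Inverse problems in spaces of measures, *ESAIM Control Optim. Calc. Var.* 19 (2013) 190–218.

[4] E. Casas and K. Kunisch, Using sparse control methods to identify sources in linear diffusion-convection equations, *Inverse Probl.* 35 (2019): 114002.

[5] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

[6] E.B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

[7] V. Duval and G. Peyré, Exact support recovery for sparse spikes deconvolution, *Found. Comput. Math.* 15 (2015) 1315–1355.

[8] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[9] R. Hettich and K.O. Kortanek, Semi-infinite programming: theory, methods, and applications, *SIAM Rev.* 35 (1993) 380–429.

[10] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.* 13 (2002) 865–888.

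[11] M. Hintermüller and K. Kunisch, Feasible and noninterior path-following in constrained minimization with low multiplier regularity, *SIAM J. Control Optim.* 45 (2006) 1198–1221.

[12] M. Hintermüller, A. Schiela and W. Wollner, The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control, *SIAM J. Optim.* 24 (2014) 108–126.

[13] A. Hnatiuk and D. Walter, Lazifying point insertion algorithms in spaces of measures, arXiv:2508.03459, 2025.

[14] D. Leykekhman, B. Vexler and D. Walter, Numerical analysis of sparse initial data identification for parabolic problems, *ESAIM Math. Model. Numer. Anal.* 54 (2020) 1139–1180.

[15] A. Monge and E. Zuazua, Sparse source identification of linear diffusion-advection equations by adjoint methods, *Syst. Control Lett.* 145 (2020): 104801.

[16] K. Pieper and D. Walter, Linear convergence of accelerated conditional gradient algorithms in spaces of measures, *ESAIM Control Optim. Calc. Var.* 27 (2021): 38.

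[17] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976) 877–898.

[18] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.* 44 (2009) 159–181.

[19] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612, 2025.

[20] H. Wang, H. Yan, D. Wu and Y. Bai, Two-stage numerical method for sparse source identification problem of linear diffusion-advection equations, *Pac. J. Optim.* 21 (2025) 493–518.

[21] H. Whitney, Differentiable even functions, *Duke Math. J.* 10 (1943) 159–160.
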